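# A Nearly Linear Lower Bound for Online Network Construction on Grids against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract** In Online Network Construction, subsets of an $n$-vertex set arrive one at a time, and edges must be bought so that each subset induces a connected subgraph. For uniform edge costs, Angluin, Aspnes and Reyzin showed that the competitive ratio is $O(n)$, that an adaptive adversary can force $\Omega(\sqrt n)$, and that the ratio falls to $\Theta(\log n)$ if the optimal solution is known to be a star or a path. We show that this last result does not extend to two dimensions. With uniform costs, an adaptive adversary can force a ratio of $\Omega(n/\log^{10}n)$ even if the algorithm knows that the optimal solution is a $\sqrt n\times\sqrt n$ grid, so that only the labeling is unknown. For every $\varepsilon>0$, grids of a sufficiently large constant width already give $\Omega(n^{1-\varepsilon})$. We also consider algorithms that may delete edges freely but never hold more than $n^2/\Delta$ of them. For $\log^{11}n\le\Delta\le n/6$, the optimal number of mistakes against an adaptive adversary is $2^{\Delta^{\Theta(1)}}$, both for square grids and for planar graphs.

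**Keywords** online algorithms · subgraph constraints · planar graphs · lower bounds

## 1 Introduction

Suppose that groups of users announce themselves one after another, and that each group must be able to communicate using only links among its own members. A network designer buys links as the groups appear, and is compared with a designer who saw all the groups in advance. Angluin, Aspnes and Reyzin [2] studied this problem and found that knowing the shape of the best network can be very valuable. If it is a star or a path, the online designer loses only a logarithmic factor. With no such information, they could guarantee only a linear factor against an adaptive adversary.

It is natural to ask which other shapes are valuable to know. Planar graphs are good candidates. They are sparse, they have small separators, and they describe groups formed by contiguous regions of a map. The square grid, which is the product of two paths, is the first case to try. We show that knowing this shape is worth at most a polylogarithmic factor over buying every possible link.

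### 1.1 Past Work

Korach and Stern [10] introduced the offline problem and solved it when a tree satisfies the constraints. A graph that satisfies the constraints is also called a *support* of the hypergraph they form. The study of planar supports goes back to Johnson and Pollak [9].

The closest work to ours is [2]. For uniform costs and an adaptive adversary, it gives an $O(n)$ upper bound, an $\Omega(\sqrt n)$ lower bound, and tight $\Theta(\log n)$ bounds for stars and paths. For an oblivious adversary with polynomially many constraints, it gives an $O(n^{2/3}\log^{2/3}n)$ upper bound. Huang, Janardhanan and Reyzin [7] study ordered constraints, and they repair a small error in the path analysis of [2] without changing the bound. Jansson, Levcopoulos and Lingas [8] give further upper bounds, in particular for constraints of bounded size.

To our knowledge, $\Omega(\sqrt n)$ is the best published lower bound for uniform costs. Its optimal solution contains a clique on $\sqrt n$ vertices. For planar underlying graphs we know of no published lower bound beyond $\Omega(\log n)$.

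We use several existing ideas. Our adversary disconnects a part of the algorithm's graph by leaving its neighbors out of the next constraint, as in Theorem 8 of [2]. Our Lemma 3 is an approximate fingerprint property in the sense of Angluin [1]. A hierarchy of blocks, each tolerating a few failed sub-blocks, is familiar from concatenated codes [4] and from renormalization in percolation [6]. In a lower bound for online set cover, Doron-Arad and Naor [3] use a random family of candidate solutions such that no small set contains many of them. Our Lemma 2 has a similar role, but it must also control a cascade of failures through the hierarchy.

### 1.2 Preliminaries

A **constraint** is a subset $S$ of a set $V$ of $n$ vertices. A graph on $V$ **satisfies** $S$ if $S$ induces a connected subgraph. In the **Online Uniform Cost Network Construction** problem, one constraint arrives in each round, and the algorithm adds edges until its graph satisfies it. Any pair of vertices may be joined, at cost 1. The competitive ratio compares the number of edges bought with OPT, the least number of edges that satisfy all the constraints.

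An **adaptive adversary** sees the algorithm's graph before choosing each constraint. Our lower bounds hold on every run against such an adversary, so they apply to deterministic and randomized algorithms with unlimited computing time. The **underlying graph** is $G$ if the algorithm is promised that some optimal solution is isomorphic to $G$. We use the same term for classes of graphs.

We write $[q]=\{1,\dots,q\}$. The $w\times\ell$ **grid** has vertex set $[w]\times[\ell]$, with an edge between any two points at distance 1. Logarithms are in base 2.

### 1.3 Our Results

In Section 2 we construct a large family of labelings of the grid. Every graph that is not too dense violates a constraint that almost all of these labelings satisfy.

In Section 3 we apply this family to the uniform cost problem against an adaptive adversary. In Subsection 3.1 we prove an $\Omega(n/\log^{10}n)$ lower bound when the underlying graph is a grid with both sides at least $\log^2n$. This is within a polylogarithmic factor of the $O(n)$ upper bound. We also prove an $\Omega(n^{1-\varepsilon})$ lower bound for grids of a constant width $O(\varepsilon^{-1.59})$.

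In Subsection 3.2 we extend the first bound to planar graphs of maximum degree 3 and to every minor-closed class of unbounded treewidth.

In Subsection 3.3 we let the algorithm delete edges, but limit it to $n^2/\Delta$ edges at a time. For $\Delta$ between a large constant and $n/6$, the adversary can force $\lfloor 2^{\Delta^{1/10}}/n\rfloor$ mistakes on square grids, while $n^{O(\Delta^2)}$ mistakes suffice for all planar graphs.

## 2 Hiding a Grid

We first describe the difficulty informally. The adversary would like to pick a piece $Y$ of the algorithm's graph, find its set $N$ of neighbors, and present $V\setminus N$. This constraint must be connected in the hidden grid. But vertices of a grid have degree at most 4, so over many rounds the sets $N$ will cut off many of them. If the adversary omits exactly the vertices that are cut off, it reveals information about the labeling. An algorithm that learns the labeling can then connect $Y$ to a small separator.

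Our adversary instead omits a larger set, the *closure* of $N$, which does not depend on the hidden labeling. We need the closure to be small, and we need its complement to be connected under almost every labeling in our family.

### 2.1 Tiles

The construction has three parameters: an integer $J\ge1$, a prime $K\ge11$, and an integer $q\ge1$.

Consider a board of $3^J\times3^J$ cells. The board is the only **square** of level $J$. Each square $P$ of level $j\ge1$ splits into a $3\times3$ array of squares $P_0,\dots,P_8$ of level $j-1$. The squares of level 0 are the cells. There are fewer than $9^J/8$ squares of positive level.

Define vector spaces over $\mathbb F_K$ by $I_0=\{0\}$ and $I_j=I_{j-1}\times I_{j-1}\times\mathbb F_K$, so that
$$|I_j|=K^{2^j-1}.$$
The elements of $I_j$ are the **types** of level $j$. For a type $a=(b,c,d)\in I_j$ and a **slot** $s\in\{0,\dots,8\}$, let $a^s=b+sc\in I_{j-1}$. Distinct slots are distinct modulo $K$, so the values in two slots determine $b$ and $c$ and leave $d$ free. This gives the following property.

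**(P1)** For any two distinct slots $s,s'$, exactly $K$ types $a\in I_j$ have prescribed values of $a^s$ and $a^{s'}$.

A **tile** of level $j$ is a triple $(P,a,i)$, where $P$ is a square of level $j$, $a\in I_j$, and $i\in[q]$ is the tile's index. Tiles of level $J$ are **top tiles**. Tiles of level 0 are **atoms**, and there are $m=9^Jq$ of them. The atoms will be vertices of the network.

For each square $P$ of level $j\ge1$, each $a\in I_j$ and each slot $s$, we fix a permutation $\pi_{P,a,s}$ of $[q]$, to be chosen in Lemma 2. The **child** of $(P,a,i)$ in slot $s$ is the tile
$$\bigl(P_s,\ a^s,\ \pi_{P,a,s}(i)\bigr).$$
We count a tile among its own descendants. A tile $(P,a,i)$ has exactly one descendant on each square contained in $P$. The type of that descendant depends neither on $i$ nor on the permutations, and its index is a bijective function of $i$.

The **picture** of a tile on $P$ is obtained by writing in each cell of $P$ the tile's descendant on that cell. The last observation gives a second property.

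**(P2)** For each $a\in I_J$, the pictures of the $q$ top tiles of type $a$ together contain every atom exactly once.

A set $X$ of tiles is **closed** if it obeys two rules:

1. If a tile is in $X$, then all its children are in $X$.
2. If at least two children of a tile are in $X$, then the tile is in $X$.

An intersection of closed sets is closed, so every set $N$ of atoms has a least closed superset $\mathrm{cl}(N)$. Given a closed set $X$, we call its members **dead** and all other tiles **live**.

**Lemma 1** *For every choice of permutations and every closed set, the following hold.*

*(a) If the pictures of two live tiles of the same level are placed side by side, horizontally or vertically, then some live atom of one is adjacent to some live atom of the other. In particular, each side of the picture of a live tile contains a live atom.*

*(b) The live atoms in the picture of a live tile form a nonempty connected subgraph of the grid.*

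*Proof* We use induction on the level. Both statements are immediate for atoms. By rule 2, a live tile of positive level has at most one dead child.

For (a), three pairs of children face each other across the common side. At most two of these pairs contain a dead child, so we can apply induction to a pair of live children. The second sentence of (a) follows by using two copies of one picture.

For (b), the live children occupy a $3\times3$ array with at most one position missing, and every such array is connected. By induction, the live atoms of each live child form a nonempty connected set. By (a), the sets of neighboring live children are adjacent. By rule 1, a dead child contains no live atom. $\square$

### 2.2 Small Sets Kill Few Top Tiles

The two rules can feed each other. A tile killed by rule 2 kills all its descendants, and they may in turn kill other tiles. We now show that, for suitable permutations, this process stops early for every small starting set. Let
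$$D=400\cdot9^JK,\qquad L=\lceil3\log D\rceil,\qquad h=\Bigl\lfloor\frac q{DL}\Bigr\rfloor,\qquad t=hL .$$
Note that $h\le t\le q/D$.

**Lemma 2** *If $q\ge DL$, the permutations can be chosen so that, for every set $N$ of at most $h$ atoms, $\mathrm{cl}(N)$ contains fewer than $t$ top tiles.*

*Proof* Choose the permutations independently and uniformly at random. Closure is monotone, so it is enough to treat sets $N$ of exactly $h$ atoms.

We can compute $\mathrm{cl}(N)$ by starting from $X=N$ and repeating the following **step** for as long as possible: choose a tile outside $X$ that has at least two children in $X$, and add it and all its descendants to $X$. The set $X$ obeys rule 1 throughout. A top tile is not a child of any tile, so it can enter $X$ only by being chosen in a step. It therefore suffices to show that, with positive probability, no $N$ admits $t$ steps.

*Certificates.* A **certificate** consists of the following data:

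- a set $N$ of $h$ atoms;
- a sequence $f_1,\dots,f_t$ of distinct tiles of positive level;
- two **marked** slots for each $f_k$;
- for each marked slot, a **source**, which is either an atom of $N$ or one of $f_1,\dots,f_t$.

We impose two conditions, neither of which depends on the permutations.

(i) The directed graph with arcs from each $f_k$ to its two sources is acyclic.

(ii) If $u$ is the source for slot $s$ of $f_k=(P,a,i)$, then the square of $u$ contains $P_s$, and the descendant of $u$ on $P_s$ has type $a^s$.

In the situation of (ii), we call $\pi_{P,a,s}(i)$ a **marked entry**. There are $2t$ distinct marked entries. The **chain** of this slot is the sequence of tiles that leads from $u$, by repeatedly taking children, to its descendant on $P_s$. Each move along a chain reads one entry of one permutation. The certificate is **valid** if, for every marked slot, the chain reads no marked entry and ends at the child of $f_k$ in that slot.

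Suppose that some $N$ admits $t$ steps. Let $f_k$ be the tile chosen in step $k$, and mark two of its slots whose children were in $X$ before that step. Let $g$ be one of these children. If $g\in N$, we take $g$ itself as the source. Otherwise $g$ entered $X$ in a step $k'<k$, and we take $f_{k'}$ as the source. Conditions (i) and (ii) hold, and the chain ends at $g$.

In the second case, every tile of the chain entered $X$ in step $k'$, since otherwise rule 1 would have put $g$ in $X$ earlier. A marked entry, however, leads from a tile to a child that entered $X$ strictly before it. Hence no chain reads a marked entry, and the certificate is valid. Renumbering $f_1,\dots,f_t$ gives $t!$ distinct valid certificates.

*Counting certificates.* There are $\binom mh$ choices for $N$. For each $k$, there are at most $9^J/8$ choices for the square of $f_k$ and 36 choices for its marked slots. There are at most $(h+t)^2\le4t^2$ choices for its sources, each named by an atom of $N$ or by a number in $[t]$.

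By (i), we can now choose the types in an order in which sources come first. By (ii) and (P1), there are at most $K$ choices for each type. Finally, there are $q$ choices for each index. The number of certificates is therefore at most
$$\binom mh\bigl(18\cdot9^JKqt^2\bigr)^t .$$

*The probability of validity.* Fix a certificate. Reveal the entries along its $2t$ chains, stopping if a chain is about to read a marked entry, in which case the certificate is invalid. Then reveal the marked entries one at a time. Each must equal the index at the end of its chain, which is already known.

A chain reads at most one entry of any given permutation, and at most $t$ entries of that permutation are marked. So at most $3t\le q/2$ of its entries are ever revealed. Each marked entry thus takes the required value with conditional probability at most $2/q$. The certificate is valid with probability at most $(2/q)^{2t}$.

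We now apply Markov's inequality to the number of valid certificates. Since $t!\ge(t/e)^t$, the probability that some $N$ admits $t$ steps is at most
$$\frac1{t!}\binom mh\Bigl(\frac{72\cdot9^JKt^2}{q}\Bigr)^t\le\binom mh\Bigl(\frac{72e\cdot9^JKt}{q}\Bigr)^t<\binom mh2^{-t}.$$
The last inequality uses $t/q\le1/D$ and $72e<200$.

Because $q\ge DL$, we have $h\ge q/(2DL)$. Hence
$$\frac{em}h\le2e\cdot9^JDL\le D^3\le2^L ,$$
and $\binom mh\le(em/h)^h\le2^{Lh}=2^t$. The probability is therefore less than 1. $\square$

### 2.3 Labelings

We now assemble tiles into grids. Let
$$\Lambda=200\cdot81^JDL=O\bigl(729^JK(J+\log K)\bigr).$$
This quantity depends only on $J$ and $K$.

**Lemma 3** *Let $|V|=n=w\ell$, where $w,\ell\ge2\cdot3^J$ and $n\ge\Lambda$. There are copies $G_a$ of the $w\times\ell$ grid on $V$, one for each $a\in I_J$, with the following property. For every graph $H$ on $V$ with at most $n^2/\Lambda$ edges, there is a constraint $S$ that $H$ violates, but that $G_a$ violates for fewer than $n$ values of $a$.*

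*Proof* Let $A=\lfloor w/(2\cdot3^J)\rfloor$, $B=\lfloor\ell/(2\cdot3^J)\rfloor$ and $q=3AB$. Then $AB\ge n/(16\cdot9^J)$, and $n\ge\Lambda$ implies $q\ge DL$. Choose the permutations as in Lemma 2. We have
$$ABh\ge\frac{3(AB)^2}{2DL}\ge\frac{3n^2}{512\cdot81^JDL}\ge\frac{n^2}\Lambda .\tag{1}$$

Divide a corner of the grid into a $2A\times2B$ array of blocks, each of size $3^J\times3^J$. The $AB$ blocks with both coordinates even are **client blocks**. The other $q$ blocks are **tile blocks**, and we number them from 1 to $q$. The tile blocks fill the odd rows and odd columns of the array, so they form a connected pattern. Every client block has a tile block immediately to its left.

Identify $m=9^Jq$ of the vertices of $V$ with the atoms. Place the other vertices, once and for all, in the positions outside the tile blocks. We call the vertex set of a client block a **client**. To form $G_a$, write the picture of the top tile with type $a$ and index $i$ into tile block $i$, for every $i\in[q]$. By (P2), this places every vertex exactly once.

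Now let $H$ have at most $n^2/\Lambda$ edges. By (1), some client $Y$ is joined to the atoms by at most $h$ edges of $H$. Let $N$ be the set of atoms adjacent to $Y$ in $H$. With respect to the closed set $\mathrm{cl}(N)$, define
$$S=Y\cup\{\text{live atoms}\}.$$

By Lemma 2, fewer than $t\le q$ top tiles are dead. So some top tile is live, and by Lemma 1 some atom is live. No edge of $H$ joins $Y$ to a live atom, so $H$ violates $S$.

Suppose that every top tile of type $a$ is live. This fails for fewer than $t\le n$ types. By Lemma 1(b), the live atoms in each tile block of $G_a$ form a connected set. By Lemma 1(a), these sets are adjacent for neighboring tile blocks, so the set of all live atoms is connected in $G_a$. The client $Y$ is connected in $G_a$. By Lemma 1(a), it is adjacent to a live atom on the right side of the tile block to its left. Hence $G_a$ satisfies $S$. $\square$

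## 3 Online Network Construction

Lemma 3 lets the adversary force a new edge while giving up very few labelings. We first turn this into a general bound.

**Lemma 4** *Assume the hypotheses of Lemma 3, and assume that $K^{2^J-1}\ge n^3$. Using at most $n^2$ constraints, an adaptive adversary can force any algorithm to buy more than $n^2/\Lambda$ edges on an instance whose unique optimal solution is a $w\times\ell$ grid.*

*Proof* As long as the algorithm has at most $n^2/\Lambda$ edges, the adversary presents the constraint that Lemma 3 provides for the current graph. Each such constraint forces a new edge, so this phase lasts at most $n^2/\Lambda+1\le n^2$ rounds.

Each round rules out fewer than $n$ values of $a$, and $|I_J|\ge n^3$. Some $G_a$ therefore satisfies all the constraints presented. The adversary finishes by presenting each edge of this $G_a$ as a constraint of size two. Every solution must now contain $G_a$, so $G_a$ is the unique optimal solution. The total number of constraints is at most $n^2/\Lambda+1+2n\le n^2$. $\square$

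### 3.1 Grids

**Theorem 1** *Let $n=w\ell$ with $w,\ell\ge\log^2n$. Against an adaptive adversary, the **Online Uniform Cost Network Construction** problem has competitive ratio $\Omega(n/\log^{10}n)$ when the underlying graph is known to be the $w\times\ell$ **grid**. This holds even if there are at most $n^2$ constraints.*

*Proof* Take $K=11$, and let $J$ be the least integer with $11^{2^J-1}\ge n^3$. Then $2^J=O(\log n)$. Since $\log3<1.59$ and $\log729<9.51$, we have
$$3^J=O(\log^{1.59}n),\qquad\Lambda=O(\log^{9.51}n\cdot\log\log n)=O(\log^{10}n).$$
The hypotheses of Lemma 4 thus hold for large $n$. A grid has fewer than $2n$ edges, so the ratio exceeds $n/(2\Lambda)$. $\square$

The $O(n)$-competitive algorithm of [2, Proposition 1] shows that Theorem 1 is tight up to a polylogarithmic factor. Our adversary uses only polynomially many constraints. Hence the $O(n^{2/3}\log^{2/3}n)$ bound of [2, Theorem 9] cannot be extended from oblivious to adaptive adversaries, even on grids.

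A path is a grid of width 1. The next theorem shows that the exponent of the ratio already approaches 1 at constant widths.

**Theorem 2** *For every $0<\varepsilon<1$ there is a $w_0=O(\varepsilon^{-1.59})$ such that the following holds for each fixed $w\ge w_0$. Against an adaptive adversary, the **Online Uniform Cost Network Construction** problem on $n=w\ell$ vertices has competitive ratio $\Omega(n^{1-\varepsilon})$ when the underlying graph is known to be the $w\times\ell$ **grid**.*

*Proof* Let $J$ be the least positive integer for which $\delta=3/(2^J-1)$ is less than $\varepsilon$, and let $w_0=2\cdot3^J$. Then $2^J=O(1/\varepsilon)$, which gives the bound on $w_0$. By Bertrand's postulate there is a prime $K$ with $n^\delta\le K\le2n^\delta$. For this prime, $K^{2^J-1}\ge n^3$ and $\Lambda=O(n^\delta\log n)$. For large $n$, Lemma 4 applies and gives a ratio greater than $n/(2\Lambda)=\Omega(n^{1-\varepsilon})$. $\square$

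### 3.2 Other Underlying Graphs

We say that $G$ has a **uniform $w\times\ell$ grid minor** if it contains disjoint connected vertex sets of equal size, one for each point of the grid, such that the sets of any two adjacent points are joined by an edge.

**Theorem 3** *Let $G$ have $n$ vertices, $O(n)$ edges, and a uniform $w\times\ell$ grid minor with $w\ell=\Omega(n)$ and $w,\ell\ge\log^2n$. Against an adaptive adversary, the **Online Uniform Cost Network Construction** problem has competitive ratio $\Omega(n/\log^{10}n)$ when the underlying graph is known to be $G$.*

*Proof* Fix $w\ell$ disjoint **bundles** of vertices of $V$, each as large as one set of the minor. The adversary treats the bundles as the vertices in Lemma 3, with the parameters that Theorem 1 uses for $w\ell$ vertices.

In each round it forms the graph $H$ in which two bundles are adjacent if an edge of the algorithm joins them. This graph has no more edges than the algorithm's graph. The adversary obtains a set $S$ of bundles from Lemma 3 and presents their union, which the algorithm's graph violates.

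As in Lemma 4, this continues until the algorithm has more than $(w\ell)^2/\Lambda$ edges, and some $G_a$ satisfies all the sets $S$. Place a copy of $G$ on $V$ so that each bundle occupies the set of the minor that corresponds to its position in $G_a$. This copy satisfies every constraint presented. The adversary finishes by presenting its edges, which makes it the unique optimal solution, of cost $O(n)$. $\square$

Theorem 3 covers square pieces of the triangular lattice and square tori, using sets of size one. It also covers the hexagonal lattice. Draw this lattice on $[w]\times[2w]$ with all horizontal edges, and with a vertical edge from $(x,y)$ to $(x+1,y)$ whenever $x+y$ is even. The pairs $\{(x,2y-1),(x,2y)\}$ then form a uniform $w\times w$ grid minor. So the bound holds for planar graphs of maximum degree 3.

For arbitrary $n$, we can take $G$ to be a $\lfloor\sqrt n\rfloor\times\lfloor\sqrt n\rfloor$ grid with a path attached, which is planar. Robertson and Seymour [11] proved that the graphs with no fixed planar graph as a minor have bounded treewidth. A minor-closed class of unbounded treewidth thus contains every planar graph, and we obtain the following.

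**Corollary 1** *Let $\mathcal C$ be a minor-closed class of unbounded treewidth. Against an adaptive adversary, the **Online Uniform Cost Network Construction** problem has competitive ratio $\Omega(n/\log^{10}n)$ when the underlying graph is known to lie in $\mathcal C$.*

### 3.3 Deleting Edges

One might hope that the lower bound disappears if the designer can take back edges. Suppose that the algorithm may replace its graph arbitrarily after every round, provided that it never holds more than $n^2/\Delta$ edges. We call a constraint a **mistake** if the graph held when it arrives violates it.

On a path, the algorithm of [2, 7] buys $O(n\log n)$ edges, and so makes $O(n\log n)$ mistakes without deleting anything. On a grid, the next theorem shows that even a budget of $n^{2-\varepsilon}$ edges leads to $2^{n^{\Omega(\varepsilon)}}$ mistakes. For the accompanying upper bound, we use the following consequence of Frederickson's division of a planar graph into regions. The set $Z$ consists of the boundary vertices of the regions.

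**Theorem 4 (Frederickson [5])** *There is a constant $\gamma$ such that, for every integer $\rho\ge1$, every planar graph $G$ on $n$ vertices has a set $Z$ of at most $\gamma n/\sqrt\rho$ vertices with the following property. Each component of $G-Z$, together with its neighbors in $Z$, has at most $\rho$ vertices.*

**Theorem 5** *There is a constant $\Delta_0$ such that the following hold for $\Delta_0\le\Delta\le n/6$, for algorithms that may delete edges and hold at most $n^2/\Delta$ edges at a time.*

*(a) If $n$ is a perfect square, an adaptive adversary can force any such algorithm to make $\lfloor2^{\Delta^{1/10}}/n\rfloor$ mistakes, using constraints that are all satisfied by one $\sqrt n\times\sqrt n$ **grid**.*

*(b) Whenever one **planar** graph satisfies all the constraints, a deterministic such algorithm, not necessarily efficient, keeps all past constraints satisfied and makes at most $n^{O(\Delta^2)}$ mistakes.*

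*Proof* We begin with the *lower bound*. Take $K=11$, and let $J$ be the largest integer for which $\Lambda\le\Delta$. Then $J=O(\log\Delta)$, and maximality gives $729^J=\Omega(\Delta/\log\Delta)$. Since $\log729<10$, we have $2^J-1\ge\Delta^{1/10}$ once $\Delta_0$ is large enough. Hence $|I_J|\ge2^{\Delta^{1/10}}$.

We also have $n\ge\Lambda\ge4\cdot9^J$, so Lemma 3 applies with $w=\ell=\sqrt n$. It supplies a mistake in every round, and each round rules out fewer than $n$ values of $a$. After $\lfloor|I_J|/n\rfloor$ rounds, some $G_a$ still satisfies every constraint.

For the *upper bound*, let $\rho=\lceil(2\gamma\Delta)^2\rceil$. At the start, and after each mistake, the algorithm finds by exhaustive search a planar graph $G$ that satisfies all constraints so far. It takes the set $Z$ given by Theorem 4, so that $|Z|\le n/(2\Delta)$. It then holds the edges of $G$ together with all pairs that meet $Z$. This is at most $3n+n^2/(2\Delta)\le n^2/\Delta$ edges.

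No set is a mistake twice, so at most $(n+1)^\rho$ mistakes have size at most $\rho$. Consider a larger mistake $S$, and let $G$ and $Z$ be those in use when it arrives. A vertex of $Z$ is adjacent to every other vertex in the graph held, so $S$ misses $Z$. Choose $u\in S$, let $U$ be the component of $G-Z$ that contains $u$, and let $T\subseteq Z$ be the set of neighbors of $U$ in $G$. Give $S$ the label $(u,T)$. Then $S$ contains $u$ and misses $T$.

Any earlier mistake that contains $u$ and has more than $\rho$ vertices is connected in $G$ and is too large to fit inside $U$. It therefore meets $T$, and cannot have the label $(u,T)$. So all labels are distinct. Since $|T|\le\rho$, there are at most $n(n+1)^\rho$ labels, and the total number of mistakes is $n^{O(\Delta^2)}$. $\square$

For $\log^{11}n\le\Delta\le n/6$, both bounds have the form $2^{\Delta^{\Theta(1)}}$.

## 4 Discussion and Open Problems

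A polylogarithmic gap remains between Theorem 1 and the $O(n)$ upper bound. We have not optimized the exponent 10, and we do not know whether an $o(n)$ ratio is possible on planar graphs. The algorithm of Theorem 5(b) does not settle this, because it relies on deleting edges. The exponents $1/10$ and $2$ in Theorem 5 also leave room for improvement.

All our lower bounds use an adaptive adversary. With polynomially many constraints, the bound of Theorem 1 is false for an oblivious adversary, by [2, Theorem 9]. It would be interesting to determine the ratio on grids against an oblivious adversary who may present exponentially many constraints. Finally, the permutations in Lemma 2 are chosen at random, and we do not have an explicit construction.
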